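\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{Local and semilocal Lipschitz moduli of arbitrary linear and convex
systems with the Hausdorff metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
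\maketitle

\begin{abstract}
This paper computes Lipschitz moduli of the feasible set of a linear inequality
system whose set of coefficient vectors is perturbed in the Hausdorff metric.
Beer, C\'anovas, L\'opez and Parra found the modulus at a single feasible point
of a system in $\R^n$ with bounded left-hand side. We give an exact formula for
the modulus along any set of feasible points, for any consistent system in any
normed space. At a single point it is their formula, with no boundedness
assumption. Along the whole feasible set, bounded or not, it is the Lipschitz
modulus for the Hausdorff distance between feasible sets. These moduli are
infinite when the strong Slater condition fails. To cover that case we also
compute, in Banach spaces and again for arbitrary data, the moduli relative to
the set of consistent systems. Finally, we obtain the exact modulus of a convex
inequality under uniform perturbations. It shows that the subdifferential term
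in the estimate of the same authors can be deleted.

\medskip
\noindent\textbf{Keywords.} Lipschitz modulus $\cdot$ Feasible set mapping
$\cdot$ Infinite inequality systems $\cdot$ Hausdorff metric $\cdot$ Relative
Aubin property

\noindent\textbf{Mathematics Subject Classification:} 90C31, 49J53, 49K40,
90C05, 90C25, 90C34.
\end{abstract}

\section{Introduction}

We study how the solutions of the \emph{linear inequality system}
\begin{equation}\label{system}
\{\ip{a}{x}\le b,\ (a,b)\in U\},\qquad U\in CL(X^*\times\R),
\end{equation}
depend on $U$. The variable $x$ runs over a real normed space $X\ne\{0\}$ with
dual $X^*$. The \emph{parameter space} $CL(X^*\times\R)$ consists of the
nonempty closed subsets of $X^*\times\R$. It carries the extended Hausdorff
distance $d_H$ induced by the norm $\|(a,b)\|=\max\{\|a\|_*,|b|\}$. The
\emph{feasible set mapping} $\F$ sends $U$ to the solution set of
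(\ref{system}), and $U$ is \emph{consistent} if $\F(U)\neq\emptyset$.

Our starting point is the main theorem of Beer, C\'anovas, L\'opez and Parra
\cite[Theorem 3.2]{BCLP}. It states that, if $X=\R^n$, $x_0\in\F(U_0)$ and
$\{a:(a,b)\in U_0\}$ is bounded, then the Lipschitz modulus of $\F$ at
$(U_0,x_0)$ is
\begin{equation}\label{old}
\lip\F(U_0,x_0)=\frac{\|x_0\|+1}{d_*(0,C_{U_0})},\qquad
C_{U_0}:=\{u:(u,\ip{u}{x_0})\in\cl\conv U_0\},
\end{equation}
where $d_*$ is the distance in the dual norm. Besides its assumptions, this
result has two limitations. It only describes the feasible set near one point.
It also gives the value $+\infty$ whenever the \emph{strong Slater condition}
(SSC) fails, that is, whenever no $x$ satisfies
$\sup_{(a,b)\in U_0}(\ip{a}{x}-b)<0$. In that case there are inconsistent
systems arbitrarily near $U_0$, and (\ref{old}) gives no information about the
consistent ones.

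The contributions of this paper are the following. None of them requires
bounded coefficients, a bounded feasible set or a constraint qualification.

\begin{enumerate}
\item For every nonempty $W\subset\F(U_0)$, the modulus which is valid uniformly
along $W$ is (Theorem \ref{main})
\begin{equation}\label{new}
\lip\F(U_0,W)=\lim_{\eps\downarrow0}\ \sup_{x\in W}\
\frac{\|x\|+1}{d_*(0,C_\eps(x))}.
\end{equation}
Here $\cl^*$ denotes the weak$^*$ closure and, for $\eps\ge0$,
\begin{equation}\label{Ceps}
C_\eps(x):=\{u:(u,\beta)\in\cl^*\conv U_0\text{ for some }
\beta\le\ip{u}{x}+\eps(\|x\|+1)\}.
\end{equation}
The choice $W=\{x_0\}$ gives (\ref{old}) for every system in every normed space.
The choice $W=\F(U_0)$ gives the infimum of the constants $\kappa$ such that
$d_H(\F(U_1),\F(U_2))\le\kappa\,d_H(U_1,U_2)$ for $U_1,U_2$ near $U_0$. This
number can be finite and still exceed the supremum of the moduli at single
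points, so (\ref{new}) does not reduce to the pointwise formula.

\item In Banach spaces we compute the same moduli for the restriction of $\F$ to
the consistent systems (Theorem \ref{relative}). Under an assumption weaker than
that of (\ref{old}), the result at a point of $\R^n$ is
\[
\lip_{\dom}\F(U_0,x_0)=\frac{\|x_0\|+1}{d_*(0,\conv_nA_0)},\qquad
A_0:=\{a:(a,\ip{a}{x_0})\in U_0\},
\]
where $\conv_nA_0$ is the set of convex combinations of at most $n$ elements of
$A_0$. This agrees with (\ref{old}) under the SSC, and it can be finite when the
SSC fails.

\item For a convex inequality $f(x)\le0$ we compute the exact modulus under
uniform perturbations of $f$ (Theorem \ref{convex}). In comparison with
\cite[Theorem 4.1]{BCLP}, the Hausdorff distance between subdifferentials and
the factor $\|x_0\|+1$ both disappear.
\end{enumerate}

The closest antecedents are as follows. Formula (\ref{old}) is deduced in
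\cite{BCLP}, by indexation, from its analogue for a fixed index set in
\cite{CGP}. The paper \cite{CGHP} relates that modulus to Lipschitz lower
semicontinuity moduli, which is the spirit of the first equality in Theorem
\ref{main}. For right-hand side perturbations, where the graph of the feasible
set mapping is convex, the modulus at a point is computed in Banach spaces in
\cite{CLMP}, without boundedness when the space is reflexive; see also Ioffe
\cite{Ioffe}. The case $W=\{x_0\}$ of (\ref{new}) is the counterpart of those
results for full perturbations. The whole feasible set of a fully perturbed
finite system is studied in \cite{CCGP}, and \cite{Cam} extends that study to
locally compact mappings. Both papers deal with Lipschitz \emph{upper
semicontinuity}, in which one of the two systems is always the nominal one.

The second contribution is related to the stability of error bounds. For finite
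systems, Luo and Tseng \cite{LT} characterized the boundedness of the Hoffman
constant under perturbations, and Az\'e and Corvellec \cite{AC} used boundaries
of convex hulls of subsets of rows to study its sensitivity. Accordingly, for
finite systems we claim no novelty for the finiteness criterion contained in
Corollary \ref{convn}. Distances to boundaries of subdifferentials, and their
description by directional derivatives, govern the stability of error bounds in
\cite{NKT,WTY}. The quantity $s(z,S)$ of Section \ref{sec:rel} adapts that idea,
and applying Ekeland's principle to the residual is standard in the same
literature. We also use the segment argument of Robinson \cite{Rob}.

Section 2 defines the moduli and proves the facts on level sets of convex
functions that we need. Section 3 treats linear systems, first under arbitrary
perturbations and then under consistent ones. Section 4 deals with convex
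inequalities.

\section{Preliminaries and first results}

We write $\B$ for the closed unit ball of the space at hand,
$e(A,A'):=\sup_{x\in A}d(x,A')$ for the excess of $A$ over $A'$, and
$[g\le0]:=\{x:g(x)\le0\}$. Thus $d_H(A,A')=\max\{e(A,A'),e(A',A)\}$. Our
conventions are $\inf\emptyset=+\infty$, $1/0=+\infty$ and $1/(+\infty)=0$.

Let $Y$ be a set with an extended pseudo-distance $d$. Consider a mapping
$\M:Y\rightrightarrows X$, a point $y_0\in\dom\M:=\{y:\M(y)\neq\emptyset\}$ and
a nonempty set $W\subset X$. A pair of positive numbers $(\kappa,\delta)$ is
\emph{valid along} $W$ if
\[
d(x,\M(y_2))\le\kappa\,d(y_1,y_2)
\]
whenever $d(y_i,y_0)<\delta$ for $i=1,2$, $x\in\M(y_1)$ and $d(x,W)<\delta$. The
infimum of $\kappa$ over all valid pairs is denoted by $\lip\M(y_0,W)$. If $Y$
is replaced by $\dom\M$, we write $\lip_{\dom}\M(y_0,W)$.

For $W=\{x_0\}\subset\M(y_0)$ we recover the usual modulus $\lip\M(y_0,x_0)$ of
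the Aubin property. At the other extreme,
\[
\Lip\M(y_0):=\lip\M(y_0,X)
\]
is the infimum of the constants $\kappa$ such that
$d_H(\M(y_1),\M(y_2))\le\kappa\,d(y_1,y_2)$ near $y_0$. We call it the
\emph{semilocal} modulus, and define $\Lip_{\dom}\M(y_0)$ in the same way.

\begin{lem}\label{semilocal}
If $\M$ has convex images, then $\Lip\M(y_0)=\lip\M(y_0,\M(y_0))$ and
$\Lip_{\dom}\M(y_0)=\lip_{\dom}\M(y_0,\M(y_0))$.
\end{lem}

\begin{proof}
The second equality is the first one for $Y=\dom\M$, and in the first one only
`$\le$' needs a proof. Let $(\kappa,\delta)$ be valid along $W:=\M(y_0)$ and let
$\eta:=d(y,y_0)<\delta/(1+\kappa)$. Taking $(y_1,y_2)=(y_0,y)$ shows that
$d(\cdot,W)<\delta$ at some point of $\M(y)$. Taking $(y_1,y_2)=(y,y_0)$ shows
that $d(\cdot,W)$ takes no value in the nonempty interval
$]\kappa\eta,\delta[$ on $\M(y)$. As $\M(y)$ is connected, $d(\cdot,W)<\delta$
on all of $\M(y)$. Hence $(\kappa,\delta/(1+\kappa))$ is valid along $X$.
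\end{proof}

\subsection{The supremum function of a linear system}

We identify $q=(a,b)\in X^*\times\R$ with the affine function
$q(x)=\ip{a}{x}-b$, and set
\[
w(x):=\|x\|+1,\qquad g_U(x):=\sup_{q\in U}q(x).
\]
The function $g_U:X\to\R\cup\{+\infty\}$ is convex and lower semicontinuous, and
$\F(U)=[g_U\le0]$. Replacing a set by its closure changes neither $g_U$ nor
$d_H$. We therefore use nonclosed sets as perturbations without further comment.

For each $x\in X$ fix $x^*\in X^*$ with $\|x^*\|_*=1$ and $\ip{x^*}{x}=\|x\|$,
and put $p_x:=(x^*,-1)$. Then
\begin{equation}\label{px}
\|p_x\|=1,\qquad p_x(x)=w(x),\qquad p_x(y)\ge w(x)-\|y-x\|\quad(y\in X).
\end{equation}
Since also $|q(x)|\le\|q\|w(x)$ for every $q$, we obtain
\begin{equation}\label{gU}
g_{U_2}\le g_{U_1}+d_H(U_1,U_2)\,w,\qquad g_{U+t\B}=g_U+tw\quad(t>0).
\end{equation}
The next lemma is standard (see, e.g., the proof of \cite[Lemma 5]{CLMP}). We
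include a proof for completeness.

\begin{lem}\label{minorants}
If $U$ is consistent, the set of continuous affine minorants of $g_U$ is
$V:=(\cl^*\conv U)+\R_+(0,1)$.
\end{lem}

\begin{proof}
Every element of $V$ is a minorant. Fix $\bar x\in\F(U)$. If a net
$q_i+t_i(0,1)$, with $q_i\in\cl^*\conv U$ and $t_i\ge0$, converges weak$^*$,
then $t_i\le t_i-q_i(\bar x)$ is eventually bounded. Passing to a subnet, we see
that $V$ is weak$^*$ closed. If $q=(u,\beta)\notin V$, separation gives
$(x,\tau)\in X\times\R$ with
\[
\ip{u}{x}-\tau\beta>\sup_{(a,b)\in V}(\ip{a}{x}-\tau b).
\]
Necessarily $\tau\ge0$. Adding a small positive multiple of $(\bar x,1)$ to
$(x,\tau)$ preserves the inequality, so we may assume $\tau>0$. Then
$q(x/\tau)>g_U(x/\tau)$.
\end{proof}

\subsection{On the level sets of a convex function}

In this subsection $g:X\to\R\cup\{+\infty\}$ is convex, $g^*$ is its Fenchel
conjugate, $\emptyset\ne W\subset[g\le0]$, and $\omega:X\to[1,+\infty[$ is
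$1$-Lipschitz. In particular,
\begin{equation}\label{weight}
\omega(x)\le(1+\|x-y\|)\,\omega(y)\qquad(x,y\in X).
\end{equation}
For $\eps\ge0$ and $t>0$ define
\begin{gather*}
G_\eps(x):=\{u\in X^*:g^*(u)\le\ip{u}{x}+\eps\omega(x)\},\qquad
\mu(\eps):=\inf_{x\in W}\frac{d_*(0,G_\eps(x))}{\omega(x)},\\
\mu:=\lim_{\eps\downarrow0}\mu(\eps)=\sup_{\eps>0}\mu(\eps),\qquad
r(t):=e(W,[g+t\omega\le0]).
\end{gather*}
We take $\omega=w$ in Section 3 and $\omega\equiv1$ in Section 4.

\begin{prop}\label{level}
The following statements hold.

$(i)$ $\lim_{t\downarrow0}r(t)/t=1/\mu$.

$(ii)$ If $W$ is compact, then $\mu=\min_{x\in W}d_*(0,G_0(x))/\omega(x)$.

$(iii)$ Let $r(t)<R<+\infty$, $0<\delta<t$ and $\eta\geq0$. Let
$f:X\to\R\cup\{+\infty\}$ be convex, with $f\le g+\delta\omega$ on $W+R\B$. If
$d(x,W)<\delta$ and $f(x)\le\eta\,\omega(x)$, then
\[
d(x,[f\le0])\le\frac{(R+\delta)(1+R+\delta)}{t-\delta}\,\eta .
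\]
\end{prop}

\begin{proof}
$(i)$ For the lower estimate we may assume $\mu<+\infty$. Let $0<\eps<t$,
$x\in W$, $u\in G_\eps(x)$ and $y\in[g+t\omega\le0]$. Then
\[
\ip{u}{y-x}-\eps\omega(x)\le g(y)\le-t\omega(x)+t\|y-x\|,
\]
and so
\begin{equation}\label{lower}
(t-\eps)\,\omega(x)\le(\|u\|_*+t)\,\|y-x\|.
\end{equation}
As $\omega\ge1$, this yields $r(t)\ge(t-\eps)/(\mu(\eps)+t)$. Letting
$\eps\downarrow0$ gives $r(t)/t\ge1/(\mu+t)$. Hence
$\liminf_{t\downarrow0}r(t)/t\ge1/\mu$.

For the upper estimate we may assume $\mu>0$. Take $0<\nu<\mu$, then $\eps>0$
with $\mu(\eps)>\nu$, and let $0<\rho\le\eps/\nu$ and $x\in W$. Put
$\gamma:=-\rho\nu\omega(x)$. We claim that $g(y)<\gamma$ for some
$y\in x+\rho\B$.

Otherwise the epigraph of $g$ can be separated from the open convex set
$(x+\rho\inte\B)\times\,]-\infty,\gamma[$. The separating hyperplane is not
vertical, because $g(x)$ is finite. So there is a continuous affine function
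$q=(u,\beta)$ with $q\le g$ and $q(x)-\rho\|u\|_*\ge\gamma$. Since
$q(x)\le g(x)\le0$, we get $\|u\|_*\le\nu\omega(x)$. Moreover,
$g^*(u)-\ip{u}{x}\le-q(x)\le-\gamma\le\eps\omega(x)$, so $u\in G_\eps(x)$. This
contradicts $\mu(\eps)>\nu$ and proves the claim.

By (\ref{weight}), the point $y$ satisfies $g(y)+t\omega(y)\le0$ for
$t=\rho\nu/(1+\rho)$. Thus $r(t)\le\rho=t/(\nu-t)$ for all small $t>0$. Let
$t\downarrow0$ and then $\nu\uparrow\mu$.

$(ii)$ Since $G_0(x)\subset G_\eps(x)$, we have
$\mu\le d_*(0,G_0(x))/\omega(x)$ for every $x\in W$. This settles the case
$\mu=+\infty$. Otherwise, choose $x_k\in W$ and $u_k\in G_{1/k}(x_k)$ with
$\|u_k\|_*/\omega(x_k)\to\mu$. The sequence $(u_k)$ is bounded. Along a subnet,
$x_k\to x\in W$ in norm and $u_k\to u$ weak$^*$, so
$\ip{u_k}{x_k}\to\ip{u}{x}$. Both $g^*$ and $\|\cdot\|_*$ are weak$^*$ lower
semicontinuous. Therefore $u\in G_0(x)$ and $\|u\|_*\le\mu\,\omega(x)$.

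$(iii)$ We argue as in \cite{Rob}. Choose $x'\in W$ with $\|x-x'\|<\delta$ and
$y\in[g+t\omega\le0]$ with $\|x'-y\|<R$. Then $f(y)\le-(t-\delta)\omega(y)$. By
convexity, $f(x+\lambda(y-x))\le0$ for
\[
\lambda:=\frac{\eta\,\omega(x)}{\eta\,\omega(x)+(t-\delta)\omega(y)}
\le\frac{\eta\,(1+\|x-y\|)}{t-\delta},
\]
where we used (\ref{weight}). It remains to note that $\|x-y\|<R+\delta$.
\end{proof}

\section{Lipschitz moduli of $\F$ in the Hausdorff setting}

Throughout this section $U_0\in CL(X^*\times\R)$ is consistent and
$g_0:=g_{U_0}$.

\subsection{Arbitrary perturbations}

The first main result reduces the modulus to a one-parameter family of
perturbations, the enlargements $U_0+t\B$, and computes it from the nominal
data.

\begin{theo}\label{main}
Let $X$ be a normed space and $\emptyset\ne W\subset\F(U_0)$. With $C_\eps(x)$
as in \emph{(\ref{Ceps})},
\[
\lip\F(U_0,W)=\lim_{t\downarrow0}\frac{e(W,\F(U_0+t\B))}{t}
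=\lim_{\eps\downarrow0}\ \sup_{x\in W}\frac{\|x\|+1}{d_*(0,C_\eps(x))}.
\]
This value is finite if and only if $e(W,\F(U_0+t\B))<+\infty$ for some $t>0$.
\end{theo}

\begin{proof}
We apply Proposition \ref{level} with $g=g_0$ and $\omega=w$. By (\ref{gU}),
$r(t)=e(W,\F(U_0+t\B))$. By Lemma \ref{minorants}, $G_\eps(x)=C_\eps(x)$. So
part $(i)$ shows that both limits exist and equal $1/\mu$.

Let $(\kappa,\delta)$ be valid along $W$. Taking $U_1=U_0$ and $U_2=U_0+t\B$
gives $r(t)\le\kappa t$ for $0<t<\delta$. Hence $1/\mu\le\lip\F(U_0,W)$.

Conversely, let $r(t)<R<+\infty$ and $0<\delta<t$. Suppose that
$d_H(U_i,U_0)<\delta$ for $i=1,2$, $x\in\F(U_1)$ and $d(x,W)<\delta$. By
(\ref{gU}), part $(iii)$ applies to $f=g_{U_2}$ and $\eta=d_H(U_1,U_2)$. Letting
$\delta\downarrow0$ and $R\downarrow r(t)$, we obtain
\begin{equation}\label{onet}
\lip\F(U_0,W)\le\frac{r(t)(1+r(t))}{t}\qquad\text{for every }t>0.
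\end{equation}
If $1/\mu$ is finite, then $r(t)\to0$ and the right-hand side tends to $1/\mu$
as $t\downarrow0$. This proves the formula. The last assertion follows from the
formula and (\ref{onet}).
\end{proof}

If $x\in\F(U_0)$, then $\beta\ge\ip{u}{x}$ for all $(u,\beta)\in\cl^*\conv U_0$.
Consequently
\[
C_0(x)=\{u:(u,\ip{u}{x})\in\cl^*\conv U_0\},
\]
which is the set that appears in (\ref{old}). By Lemma \ref{minorants}, it
equals $\partial g_0(x)$ if $g_0(x)=0$ and is empty if $g_0(x)<0$. Theorem
\ref{main} and Proposition \ref{level}$(ii)$ give the following.

\begin{cor}\label{point}
If $W\subset\F(U_0)$ is nonempty and compact, then
\[
\lip\F(U_0,W)=\max_{x\in W}\frac{\|x\|+1}{d_*(0,C_0(x))}.
\]
In particular, formula \emph{(\ref{old})}, with the weak$^*$ closure, holds for
every $U_0$ and every $x_0\in\F(U_0)$ in every normed space.
\end{cor}

\begin{cor}\label{global}
The semilocal modulus is
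\[
\Lip\F(U_0)=\lim_{t\downarrow0}\frac{d_H(\F(U_0),\F(U_0+t\B))}{t}
=\lim_{\eps\downarrow0}\ \sup_{x\in\F(U_0)}\frac{\|x\|+1}{d_*(0,C_\eps(x))}.
\]
Moreover, the following conditions are equivalent:

$(i)$ $\Lip\F(U_0)<+\infty$;

$(ii)$ $d_H(\F(U),\F(U_0))\to0$ as $d_H(U,U_0)\to0$;

$(iii)$ $d_H(\F(U_0),\F(U_0+t\B))<+\infty$ for some $t>0$.
\end{cor}

\begin{proof}
We have $\F(U_0+t\B)\subset\F(U_0)$. So Lemma \ref{semilocal} and Theorem
\ref{main}, with $W=\F(U_0)$, give the formula and $(iii)\Rightarrow(i)$. The
implications $(i)\Rightarrow(ii)\Rightarrow(iii)$ are immediate.
\end{proof}

The first example below shows that one cannot put $\eps=0$ in Theorem
\ref{main}, even if $U_0$ and $W$ are closed and bounded. The second one shows
that unbounded coefficients can make an unbounded feasible set stable. We denote
the canonical unit vectors by $e_k$.

\begin{exa}
In $X=\ell^2$ let
$U_0:=\{(2v,2):\|v\|=1\}\cup\{(e_k,1+1/k):k\geq1\}$. Then $\F(U_0)=\B$ and
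\[
g_0(x)=\max\Big\{2\|x\|-2,\ \sup_k\,(x_k-1-1/k)\Big\}.
\]
The second term is continuous, and it is negative at each $x\in\B$ because
$x_k\to0$. Hence $C_0(x)=\{2x\}$ if $\|x\|=1$, and $C_0(x)=\emptyset$ if
$\|x\|<1$. On the other hand, $e_k\in C_\eps(e_k)$ for large $k$, so
$\Lip\F(U_0)\ge2$. Finally, $g_0\le\|\cdot\|-1$ on $\B$. Thus, for $0<t<1$, the
set $\F(U_0+t\B)$ contains $\frac{1-t}{1+t}\B$, and $\Lip\F(U_0)\le2$.
Therefore
\[
\sup_{x\in\F(U_0)}\lip\F(U_0,x)=1<2=\Lip\F(U_0).
\]
\end{exa}

\begin{exa}
In $\R^2$ with the maximum norm, consider the system
$\{kx_1-x_2\le|k|,\ k\in\mathbb{Z}\}$. Here $g_0(x)=-x_2$ if $|x_1|\le1$, and
$g_0(x)=+\infty$ otherwise. So $\F(U_0)=[-1,1]\times\R_+$. For $0<t<1/2$ the set
$\F(U_0+t\B)$ contains $[-1,1]\times[2t,+\infty[$. Also, $-e_2\in C_0(e_1)$.
Corollary \ref{global} gives $\Lip\F(U_0)=2$. In contrast, every \emph{finite}
system with this feasible set has an infinite semilocal modulus, since by
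\cite[Proposition 2]{CCGP} even Lipschitz upper semicontinuity fails there.
\end{exa}

\subsection{Perturbations which preserve consistency}\label{sec:rel}

If $U_0$ satisfies the SSC, then all nearby systems are consistent by
(\ref{gU}), and $\lip_{\dom}$ coincides with $\lip$. If the SSC fails, then
$U_0+t\B$ is inconsistent for every $t>0$, and the moduli of Theorem \ref{main}
are infinite. We now compute $\lip_{\dom}$ in both cases.

Let $D:=\{x:g_0(x)<+\infty\}$. By (\ref{gU}), $D$ is also the effective domain
of $g_U$ whenever $d_H(U,U_0)<+\infty$. In particular, $\F(U)\subset D$ for such
$U$. For $z\in D$ and a nonempty set $S\subset X^*$, define
\[
H(z):=\Big\{\frac{y-z}{\|y-z\|}:y\in D\setminus\{z\}\Big\},\qquad
s(z,S):=\inf_{h\in H(z)}\ \sup_{a\in S}\ip{a}{h}.
\]
Then $s(z,S)\in\R\cup\{+\infty\}$, and
\begin{equation}\label{slip}
s(z,S_1)\le s(z,S_2)+d_H(S_1,S_2).
\end{equation}
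For $P\subset X^*\times\R$ let $\pi P$ be its projection on $X^*$. We call a
pair $(z,P)$ \emph{$\eps$-admissible} for $W$ if $\emptyset\ne P\subset U_0$ and
\[
d(z,W)\le\eps,\qquad g_0(z)\le\eps w(z),\qquad
q(z)\ge-\eps w(z)\ \text{ for all }q\in P.
\]
In words, $z$ is nearly feasible and close to $W$, and $P$ is any collection of
nominal constraints which are nearly active at $z$. Put
\[
\theta(\eps):=\inf\Big\{\frac{|s(z,\pi P)|}{\|z\|+1}:(z,P)
\text{ is $\eps$-admissible for }W\Big\},\qquad
\theta:=\lim_{\eps\downarrow0}\theta(\eps)=\sup_{\eps>0}\theta(\eps).
\]
The number $\theta$ involves only $U_0$ and $W$.

\begin{theo}\label{relative}
Let $X$ be a Banach space and $\emptyset\neq W\subset\F(U_0)$. Then
\[
\lip_{\dom}\F(U_0,W)=1/\theta .
\]
For $W=\F(U_0)$ this value is $\Lip_{\dom}\F(U_0)$.
\end{theo}

\begin{proof}
The last assertion is Lemma \ref{semilocal}.

\emph{The inequality `$\le$'.} We may assume $\theta>0$. Take $0<\nu<\theta$ and
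$\eps>0$ with $\theta(\eps)>\nu$. Choose $\delta>0$ so small that, with
$c:=1+2\delta/\nu$,
\begin{equation}\label{delta}
\delta+2\delta/\nu\le\eps,\qquad(2c+1)\delta\le\eps,\qquad
c\nu+\delta<\theta(\eps).
\end{equation}
It suffices to show that $(1/\nu,\delta)$ is valid along $W$ for consistent
systems. Suppose not. Then there are consistent $U_1,U_2$ with
$d_H(U_i,U_0)<\delta$, and $x\in\F(U_1)$ with $d(x,W)<\delta$, such that
\[
d(x,\F(U_2))>\eta/\nu,\qquad\text{where }\eta:=d_H(U_1,U_2)<2\delta .
\]
Let $\varphi:=\max\{g_{U_2},0\}$ and $\lambda:=\nu w(x)$. By (\ref{gU}),
$\varphi(x)\le\eta w(x)$. The function $\varphi$ is nonnegative and lower
semicontinuous on a Banach space. So Ekeland's principle \cite{Eke} provides $z$
such that
\begin{equation}\label{ekeland}
\varphi(z)+\lambda\|z-x\|\le\varphi(x),\qquad
\varphi(y)\ge\varphi(z)-\lambda\|y-z\|\ \text{ for all }y\in X.
\end{equation}
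In particular, $z\in D$ and $\|z-x\|\le\eta/\nu$. Hence $\varphi(z)>0$ and, by
(\ref{weight}), $w(x)\le cw(z)$.

Let $P':=\{q\in U_2:q(z)>0\}$, which is nonempty. We claim that
\begin{equation}\label{claim}
-\lambda\le s(z,\pi P')\le0.
\end{equation}
Pick $y\in\F(U_2)\subset D\setminus\{z\}$. Then $\ip{a}{y-z}<0$ for all
$a\in\pi P'$, which gives the second inequality. For the first, let $h\in H(z)$,
choose $\tau>0$ with $z+\tau h\in D$, and put
$\sigma:=\sup_{a\in\pi P'}\ip{a}{h}$. For $0<t<\tau$ we have
$q(z+th)\le\varphi(z)+t\sigma$ if $q\in P'$, and
$q(z+th)\le(t/\tau)\varphi(z+\tau h)$ if $q\in U_2\setminus P'$. Together with
(\ref{ekeland}), this gives
\[
\varphi(z)-\lambda t\le\varphi(z+th)\le
\max\{\varphi(z)+t\sigma,\ (t/\tau)\varphi(z+\tau h)\}.
\]
For small $t$ the second term of the maximum is less than
$\varphi(z)-\lambda t$. Hence $\sigma\ge-\lambda$, and (\ref{claim}) is proved.

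Now let $P:=\{q\in U_0:d(q,P')<\delta\}$. Since $d_H(U_2,U_0)<\delta$, this set
is nonempty and $d_H(P,P')\le\delta$. Every $q\in P$ satisfies
$q(z)\ge-\delta w(z)$. Moreover,
\[
d(z,W)\le\delta+2\delta/\nu,\qquad
g_0(z)\le\varphi(z)+\delta w(z)\le(2c+1)\delta\,w(z).
\]
So $(z,P)$ is $\eps$-admissible, by (\ref{delta}). However, (\ref{slip}),
(\ref{claim}) and (\ref{delta}) yield
\[
|s(z,\pi P)|\le\lambda+\delta\le(c\nu+\delta)\,w(z)<\theta(\eps)\,w(z),
\]
which contradicts the definition of $\theta(\eps)$.

\emph{The inequality `$\ge$'.} Let $(\kappa,\delta)$ be valid along $W$ for
consistent systems, and let $0<\eps<\delta/2$. We shall prove that every
$\eps$-admissible pair $(z,P)$ satisfies
\begin{equation}\label{goal}
w(z)\le\kappa\,(|s(z,\pi P)|+2\eps).
\end{equation}
Since $w\ge1$, this gives $\theta(\eps)\ge1/\kappa-2\eps$, and so
$\kappa\ge1/\theta$. We may assume that $s(z,\pi P)$ is finite.

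We first make the constraints of $P$ active at $z$. Each $q\in P$ satisfies
$|q(z)|\le\eps w(z)$. Replace it by $q-(q(z)/w(z))p_z$, and call the resulting
set $P'$. If $s(z,\pi P')=0$, we modify $P'$ once more. Choose $h\in H(z)$ with
$\sup_{a\in\pi P'}\ip{a}{h}<\eps/w(z)$, and $h^*\in X^*$ with
$\|h^*\|_*=\ip{h^*}{h}=1$. Subtract $(\eps/w(z))(h^*,\ip{h^*}{z})$ from every
element of $P'$. This vector has norm at most $\eps$ and vanishes at $z$ as an
affine function, and after the subtraction $s(z,\pi P')<0$.

In either case each element of $P$ has been moved by at most $2\eps$, and
$q(y)=\ip{a}{y-z}$ for every $q=(a,b)\in P'$. By (\ref{slip}), the number
$s':=s(z,\pi P')$ satisfies
\[
0<|s'|\le|s(z,\pi P)|+2\eps .
\]
Next we relax the remaining constraints, by setting
\[
U:=P'\cup\big((U_0\setminus P)-2\eps p_z\big).
\]
Then $d_H(U,U_0)\le2\eps<\delta$. The relaxed constraints are bounded above by
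the convex function $\psi:=g_0-2\eps p_z$, which is finite on $D$ and satisfies
$\psi(z)\le-\eps w(z)<0$. Hence $z\in\F(U)$ and, by convexity, for each
$h\in H(z)$,
\begin{equation}\label{psi}
\psi(z+th)<0\quad\text{for all small }t>0.
\end{equation}
To get (\ref{goal}) it is enough to show that $w(z)\le\kappa|s'|$.

\emph{Case $s'>0$.} Every $y\in D\setminus\{z\}$ violates a constraint of $P'$,
so $\F(U)=\{z\}$. Let $\sigma>s'$ and choose $h\in H(z)$ with
$\sup_{a\in\pi P'}\ip{a}{h}\le\sigma$. Put $x:=z+th$, with $t>0$ small. By
(\ref{psi}), $g_U(x)\le t\sigma$, so $x$ solves the system
$U_1:=U-(t\sigma/w(x))p_x$. For small $t$ we also have $d_H(U_1,U_0)<\delta$ and
$d(x,W)<\delta$. Therefore
\[
t=d(x,\F(U))\le\kappa\,d_H(U_1,U)\le\kappa t\sigma/w(x).
\]
Dividing by $t$ and letting $t\downarrow0$ and $\sigma\downarrow s'$, we get
$w(z)\le\kappa s'$.

\emph{Case $s'<0$.} Choose $h\in H(z)$ with $\sup_{a\in\pi P'}\ip{a}{h}<0$. By
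(\ref{psi}), $g_U(z+th)<0$ for some $t>0$. Hence, for small $\tau>0$, the system
$U_2:=U+\tau p_z$ is consistent and $d_H(U_2,U_0)<\delta$. Let
$y\in\F(U_2)\subset D$. By the definition of $s'$ and (\ref{px}),
\[
s'\|y-z\|\le\sup_{a\in\pi P'}\ip{a}{y-z}\le-\tau p_z(y)
\le-\tau w(z)+\tau\|y-z\|.
\]
It follows that
\[
\frac{\tau w(z)}{|s'|+\tau}\le d(z,\F(U_2))\le\kappa\,d_H(U,U_2)\le\kappa\tau .
\]
Dividing by $\tau$ and letting $\tau\downarrow0$, we get $w(z)\le\kappa|s'|$.
\end{proof}

In $\R^n$ the formula becomes point-based at interior points of $D$. This covers
every system considered in (\ref{old}), because $D=\R^n$ for a consistent system
with bounded left-hand side.

\begin{cor}\label{convn}
Let $X=\R^n$ and $x_0\in\F(U_0)\cap\inte D$, and put
$A_0:=\{a:(a,\ip{a}{x_0})\in U_0\}$. Then
\[
\lip_{\dom}\F(U_0,x_0)=\frac{\|x_0\|+1}{d_*(0,\conv_nA_0)}.
\]
This value is finite if and only if $0\notin\conv_nA_0$.
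\end{cor}

\begin{proof}
There are $\rho>0$ and $M\in\R$ such that $g_0\le M$ on $x_0+2\rho\B$. For
$z\in x_0+\rho\B$ and $q=(a,b)\in U_0$ we then have
\begin{equation}\label{bounded}
\rho\|a\|_*\le M-q(z).
\end{equation}
In particular, $A_0$ and $\conv_nA_0$ are compact. For such $z$ the set $H(z)$
is the whole unit sphere, so $s(S):=s(z,S)$ does not depend on $z$. Let
\[
m:=\inf\{|s(S)|:\emptyset\ne S\subset A_0\}.
\]

We first check that $\theta=m/w(x_0)$ for $W=\{x_0\}$. Any nonempty set of
constraints active at $x_0$ forms with $x_0$ an $\eps$-admissible pair, for
every $\eps>0$. So $\theta\le m/w(x_0)$. Conversely, let $(z_k,P_k)$ be
$\eps_k$-admissible, with $\eps_k\to0$. By (\ref{bounded}) and
$|q(z_k)|\le\eps_kw(z_k)$ for $q\in P_k$, every sequence $q_k\in P_k$ is
bounded. Its cluster points belong to $U_0$ and vanish at $x_0$. Hence
$A_0\ne\emptyset$ and $e(\pi P_k,A_0)\to0$. So there are nonempty sets
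$S_k\subset A_0$ with $d_H(\pi P_k,S_k)\to0$, and (\ref{slip}) gives
$\liminf_k|s(\pi P_k)|\ge m$. Thus $\theta\ge m/w(x_0)$. If no such sequence of
pairs exists, then $\theta=+\infty$ and the inequality is trivial.

Now let $\emptyset\neq S\subset A_0$ and $K:=\conv\cl S$, a compact convex set.
If $0\notin K$, the minimax theorem gives $s(S)=-d_*(0,K)$. If $0\in K$, then
$s(S)$ is the largest radius of a closed dual ball centered at $0$ and contained
in $K$. In both cases $|s(S)|=d_*(0,\bd K)$. A point of $\bd K$ lies on a
hyperplane which supports $K$, so it is a convex combination of points of
$\cl S$ in that hyperplane. By Carath\'eodory's theorem it belongs to
$\conv_nA_0$. Conversely, $K=\bd K$ if $S$ has at most $n$ elements. Therefore
$m=d_*(0,\conv_nA_0)$, and Theorem \ref{relative} applies.
\end{proof}

\begin{exa}
In $\R^n$ with the maximum norm, consider the system
\[
x_i\le0\quad(i=1,\dots,n),\qquad-(x_1+\dots+x_n)\le0,
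\]
at the origin. The SSC fails, and (\ref{old}) gives $+\infty$. The dual norm is
the $\ell^1$ norm, so convex combinations of $e_1,\dots,e_n$ have norm $1$. A
convex combination which omits $e_j$, and has weights $\lambda_i$ on $e_i$ and
$\lambda$ on $-\sum_ie_i$, has norm
\[
\lambda+\sum_{i\ne j}|\lambda_i-\lambda|\ge\lambda+|1-n\lambda|\ge1/n,
\]
with equality for equal weights. Hence $\lip_{\dom}\F(U_0,0)=n$. The feasible
set is $\{0\}$, so $\Lip_{\dom}\F(U_0)=n$ as well.
\end{exa}

\begin{exa}
The assumption $x_0\in\inte D$ cannot be dropped from Corollary \ref{convn}. In
the Euclidean plane let
$U_0:=\{(\pm e_1,0)\}\cup\{(ke_2,1):k\in\mathbb{Z}\}$ and $x_0=0$. Then
$0\in\conv_2A_0$. Here $D=\R\times\{0\}$ and $H(z)=\{\pm e_1\}$. For small
$\eps$, every $\eps$-admissible pair has $\pi P\subset\{\pm e_1\}$, and so
$|s(z,\pi P)|=1$. Theorem \ref{relative} gives $\lip_{\dom}\F(U_0,0)=1$.
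\end{exa}

\begin{rem}
Theorems \ref{main} and \ref{relative} also give the moduli in the setting of
\cite{CGP}, where the index set is fixed and perturbations are measured by the
supremum distance $d_\infty$. Take for $U_0$ the set of nominal coefficient
vectors; neither proof uses its closedness. The upper bounds carry over because
$d_H\le d_\infty$. The perturbations used for the lower bound in Theorem
\ref{relative} move each constraint individually, so they obey the same
estimates in $d_\infty$. For the lower bound in Theorem \ref{main}, use the
translation $U_0+tp_x$ for each $x\in W$. By (\ref{px}), its solutions $y$ still
satisfy (\ref{lower}). Hence $1/(\mu+t)\le\kappa$ whenever $(\kappa,\delta)$ is
valid and $0<t<\delta$.
\end{rem}

\section{Application to convex inequalities}

Let $\Gamma$ be the set of convex functions $f:X\to\R\cup\{+\infty\}$ on a
normed space $X$, and let $\LL(f):=[f\le0]$. For $E\subset X$ put
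\[
d_E(f_1,f_2):=\inf\{\eta\ge0:f_1\le f_2+\eta\text{ and }f_2\le f_1+\eta
\text{ on }E\}.
\]
For finite-valued functions this is $\sup_E|f_1-f_2|$. The moduli of $\LL$ below
refer to $d_E$. Proposition \ref{level} applies directly, so no linearization is
needed.

\begin{theo}\label{convex}
Let $f_0\in\Gamma$ and $\emptyset\ne W\subset\LL(f_0)$, and let $E$ be any set
which contains $W+\alpha\B$ for some $\alpha>0$. Then
\[
\lip\LL(f_0,W)=\lim_{\eps\downarrow0}\
\big(\inf\{\|u\|_*:x\in W,\ f_0^*(u)\le\ip{u}{x}+\eps\}\big)^{-1}.
\]
For $W=\LL(f_0)$ this value is $\Lip\LL(f_0)$. For $W=\{x_0\}$ it is
\begin{equation}\label{convexpoint}
\lip\LL(f_0,x_0)=
\begin{cases}
1/d_*(0,\partial f_0(x_0))&\text{if }f_0(x_0)=0,\\
0&\text{if }f_0(x_0)<0.
\end{cases}
\end{equation}
The same values are obtained if $\Gamma$ is replaced by any subclass which
contains $f_0+t$ for all $t\ge0$.
\end{theo}

\begin{proof}
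We apply Proposition \ref{level} with $g=f_0$ and $\omega\equiv1$, so that the
limit in the statement is $1/\mu$. If $(\kappa,\delta)$ is valid along $W$, the
functions $f_1=f_0$ and $f_2=f_0+t$ give $r(t)\le\kappa t$ for $0<t<\delta$. By
part $(i)$, $1/\mu\le\lip\LL(f_0,W)$.

Conversely, assume $1/\mu<+\infty$. Then $r(t)<\alpha$ for small $t>0$. For such
$t$, let $r(t)<R\le\alpha$ and $0<\delta<\min\{t,\alpha\}$. Suppose that
$d_E(f_i,f_0)<\delta$ for $i=1,2$, $x\in\LL(f_1)$ and $d(x,W)<\delta$. Then
$x\in E$, so $f_2(x)\le d_E(f_1,f_2)$. Also, $f_2\le f_0+\delta$ on $W+R\B$.
Thus part $(iii)$ applies to $f=f_2$ and $\eta=d_E(f_1,f_2)$. As in
(\ref{onet}), we get $\lip\LL(f_0,W)\le r(t)(1+r(t))/t$, and this tends to
$1/\mu$ as $t\downarrow0$.

The assertion on $\Lip\LL(f_0)$ is Lemma \ref{semilocal}. Formula
(\ref{convexpoint}) follows from part $(ii)$, because $G_0(x_0)$ equals
$\partial f_0(x_0)$ if $f_0(x_0)=0$ and is empty if $f_0(x_0)<0$. Finally, the
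lower bound only used the functions $f_0+t$.
\end{proof}

For the perturbations $f_0+t$ alone, (\ref{convexpoint}) is a right-hand side
result of the kind proved in \cite{CLMP,Ioffe}. The theorem shows that arbitrary
convex perturbations, controlled only near $W$, do not increase the modulus.

\begin{rem}
Let $f_0$ be finite-valued on the Euclidean space $\R^n$, with $\LL(f_0)$
bounded. The estimate of \cite[Theorem 4.1]{BCLP} has the form
\[
d(x,\LL(f_2))\le\kappa\big(\rho\,d_H(\partial f_1(K),\partial f_2(K))
+d_E(f_1,f_2)\big)
\]
for $f_1,f_2$ near $f_0$ and $x\in\LL(f_1)$ near $x_0$. Here $K$ and $E$ are
enlargements of $\LL(f_0)$, $\rho\ge1$, and $\kappa$ exceeds the value
(\ref{old}) for a linearization $U_0$ of $f_0$. That set $U_0$ consists of
affine minorants of $f_0$ and contains those which are exact at $x_0$. Hence
$C_{U_0}=G_0(x_0)$, and the threshold for $\kappa$ is $\|x_0\|+1$ times the
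value (\ref{convexpoint}). Theorem \ref{convex} removes this factor and the
subdifferential term, and its own threshold is optimal.

The deleted term can be of larger order than $d_E(f_1,f_2)$. Take $n=1$,
$f_1(x)=f_0(x)=x^2-1$, $K=[-c,c]$ and
\[
f_2(x):=\max\{f_0(x),\ f_0(x)+\eta-(x-c-\sqrt\eta)^2\},\qquad\eta>0.
\]
The second function in the maximum is affine, so $f_2$ is convex. We have
$d_E(f_1,f_2)\le\eta$, whereas $\partial f_1(K)=[-2c,2c]$ and
$\partial f_2(K)=[-2c,2c+2\sqrt\eta]$ are at distance $2\sqrt\eta$.
\end{rem}

\subsection{The differentiable case}

When the nominal function is differentiable, \cite[Corollary 4.1]{BCLP} gives a
local estimate which still contains a subdifferential term. We obtain instead an
exact constant for the whole feasible set. The perturbed functions need not be
differentiable.

\begin{cor}
Let $f_0:\R^n\to\R$ be convex and differentiable, with $\LL(f_0)$ nonempty and
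bounded, and let $E\supset\LL(f_0)+\alpha\B$ for some $\alpha>0$. Then
\[
\Lip\LL(f_0)=\max\Big\{\frac1{\|\nabla f_0(x)\|_*}:f_0(x)=0\Big\}.
\]
\end{cor}

\begin{proof}
Apply Theorem \ref{convex} and Proposition \ref{level}$(ii)$ to the compact set
$W=\LL(f_0)$. For $x\in W$ we have $G_0(x)=\{\nabla f_0(x)\}$ if $f_0(x)=0$, and
$G_0(x)=\emptyset$ otherwise. The first case occurs at every boundary point of
$W$.
\end{proof}

\end{document}
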